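# Consistency and Inconsistency of Information Estimators for the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient information in the Cox model with interval-censored data can be estimated by regressing the score for the regression coefficients on the scores of step functions. The natural knots are the maximal intersections of the observed intervals. We show that this estimator is inconsistent, and we identify its limit through a branching process. For current status data with null effects it loses at least a quarter of the information and can lose nearly all of it. Post-lasso confidence intervals built on it can have arbitrarily low coverage. For any data-driven subset of the knots with vanishing mesh, consistency holds if and only if the number of knots is $o_P(n)$. The nonparametric maximum likelihood estimator has $O_P(n^{1/3}\log^{2/3}n)$ jumps, and using these as knots gives a root-$n$ consistent estimator. Numerical derivatives of the profile likelihood are also root-$n$ consistent, uniformly over all increments up to order $n^{-1/2}$. This improves on the known rate $n^{-1/3}$.

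## 1 Introduction

When a failure time is only known to lie between two examinations, the Cox model can be fitted by nonparametric maximum likelihood. The baseline cumulative hazard is then estimated at the rate $n^{-1/3}$, while the estimated regression coefficients are asymptotically normal and efficient (Huang, 1996; Huang & Wellner, 1997; Zeng et al., 2016). Their limiting covariance is the inverse of the efficient information matrix $\mathcal I$. In general this matrix involves the solution of an integral equation, so its estimation is a problem of its own.

The problem matters especially after variable selection. In the post-lasso method of Zhang, Li & Weng (2023), an estimate of $\mathcal I$ determines the centre of the confidence interval as well as its width. One of their estimators is the residual sum of squares from regressing the score on nuisance scores, with one regressor for each maximal intersection of Turnbull (1976). It has a closed form and needs no tuning. They prove consistency of a modified version, in which the fitted direction obeys a total variation bound, and they regard the bound as harmless in practice. In their simulations, however, least squares gave smaller estimates than the other methods and performed poorly when used for centring.

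We ask what the closed-form estimator converges to, and which sets of knots can safely be used. The knots are not an ordinary sieve. They depend on the outcomes, their number is proportional to $n$, and a subject with two finite endpoints couples two distant regressors.

We obtain four results. First, a data-driven set of knots with vanishing mesh gives a consistent estimator exactly when its size is $o_P(n)$. Second, with all maximal intersections the estimator converges to a matrix strictly smaller than $\mathcal I$, for every regression coefficient and every design satisfying our conditions. We identify this matrix and its effect on post-lasso coverage. Third, keeping only the knots at which the fitted cumulative hazard jumps gives an error of order $n^{-1/2}$, still without tuning. Fourth, numerical differentiation of the profile likelihood attains the same rate, however small the increment.

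Section 2 reviews earlier work. Section 3 defines the estimators and the limiting object, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendix.

We write $P$ for expectation under the true model and $\mathbb P_n$ for the sample average. The norm $\|\cdot\|$ is Euclidean, $v^{\otimes2}=vv^\top$, and $\mathrm{Id}$ is the identity. For symmetric matrices, $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively. The symbol $|\cdot|$ denotes the size of a finite set or the length of an interval. An event holds with high probability if its probability tends to one.

## 2 Review of Information Estimation

### 2.1 Review of the least squares approach

The efficient score is the residual from projecting the score on the nuisance tangent space. Huang, Zhang & Hua (2012) proposed carrying out this projection in the sample. They proved consistency under Glivenko–Cantelli conditions and applied the method to spline sieves. Zhang et al. (2023, Section 3.3.2 and Theorem 5) used step functions on the maximal intersections and obtained the Glivenko–Cantelli property from the total variation bound. Our results do not contradict that theorem. They show that its bound cannot be removed.

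The failure is of the type found by Neyman & Scott (1948), where a residual variance is underestimated because there are too many fitted means. Here the groups are formed by the outcomes and are linked to each other. The size of the bias cannot be read off from the number of parameters.

### 2.2 Review of profile likelihood methods

Murphy & van der Vaart (1999, 2000) showed that a second difference of the log profile likelihood is consistent if its increment tends to zero no faster than $n^{-1/2}$. Cheng & Kosorok (2008) studied the accuracy of this estimator. When the nuisance parameter converges at the cube-root rate, as in the Cox model with current status data, their expansion gives an error bound no better than $O_P(n^{-1/3})$. They remark that root-$n$ consistency requires a nuisance estimator with the parametric rate.

Zhang et al. (2023) adapted the PRES method of Xu et al. (2014), which differentiates the profile score numerically, and introduced a simplified form, sPRES. Their Theorem 4 states consistency of the exact second derivative, without a rate. They found little sensitivity to increments as small as $10^{-7}$.

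Our analysis of these methods needs a bound on the number of jumps of the fitted cumulative hazard. For isotonic regression, a bound of order $n^{1/3}$ is due to Meyer & Woodroofe (2000). We also use a device from the theory of smooth functionals, in which the solution of an integral equation is replaced by a step function with the same jump points as the estimator (Geskus & Groeneboom, 1997).

## 3 Methodology

### 3.1 Set-up

Given covariates $X\in\mathbb R^p$, the failure time $T$ has cumulative hazard $\Lambda(t)e^{\beta^\top X}$, with true parameter $(\beta^*,\Lambda^*)$. A subject is inspected at a random number $K\ge1$ of times $U_1<\dots<U_K$ in $[\zeta,\tau]$, independently of $T$ given $X$. Put $U_0=0$ and $U_{K+1}=\infty$, and let $(L,R]$ be the interval $(U_k,U_{k+1}]$ containing $T$. We observe $n$ independent copies of $(L,R,X)$.

Let $w=e^{\beta^\top X}$ and $d=\Lambda(R)-\Lambda(L)$, with $d=\infty$ if $R=\infty$. The log likelihood of one subject is
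$$\ell(\beta,\Lambda)=-w\Lambda(L)+\log(1-e^{-wd}).$$

An *endpoint* is a nonzero $L_i$ or a finite $R_i$. Endpoint $j$ has a position $t_j$, a side (left or right) and a subject $i(j)$. We write $j\in i$ if $i(j)=i$. Its *partner* is the other end of the same interval, possibly $0$ or $\infty$. With $\phi(w,d)=w/(e^{wd}-1)$, its *weight* is
$$a_j=\frac{\partial\ell}{\partial\Lambda(t_j)}=\begin{cases}\phi(w,d)&\text{for a right endpoint},\\ -w-\phi(w,d)&\text{for a left endpoint}.\end{cases}$$

For subject $i$, the score for $\Lambda$ in direction $g$ is $\dot\ell_\Lambda(g)=\sum_{j\in i}a_jg(t_j)$, and the score for $\beta$ is $\ell_\beta=X\dot\ell_\Lambda(\Lambda)$. At the true parameter, let $g^*$ minimize $P\|\ell_\beta-\dot\ell_\Lambda(g)\|^2$. The efficient score is $\tilde\ell=\ell_\beta-\dot\ell_\Lambda(g^*)$, and $\mathcal I=P\tilde\ell^{\otimes2}$.

### 3.2 Information estimation

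A maximal intersection is a nonempty interval $(L_i,R_{i'}]$ with no endpoint in its interior. The last one begins at $t_{\max}=\max_iL_i$. The likelihood is maximized by taking $\Lambda=\infty$ at right endpoints beyond $t_{\max}$. Those subjects then have the scores of right-censored subjects, and the last intersection gives a zero regressor. We therefore drop it and treat those subjects as right-censored in all estimated quantities.

Let $\mathcal U=\{u_1<\dots<u_m\}$ be the right ends of the remaining maximal intersections. For a set of knots $S\subset\mathcal U$, let $\mathcal G(S)$ be the span of the functions $1(t\ge u)$, $u\in S$. The *mesh* of $S$ is the longest gap in $S\cup\{\zeta,\tau\}$.

Let $\hat\Lambda_\beta$ maximize $\mathbb P_n\ell(\beta,\cdot)$ over the nondecreasing members of $\mathcal G(\mathcal U)$, and let $S_\beta$ be its set of jump points. The log profile likelihood is $pl_n(\beta)=n\mathbb P_n\ell(\beta,\hat\Lambda_\beta)$.

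Given an estimator $\hat\beta$, the least squares estimator $\hat I_n(S)$ of $n\mathcal I$ is the symmetric matrix satisfying
$$v^\top\hat I_n(S)v=\min_{g\in\mathcal G(S)}n\mathbb P_n\{v^\top\ell_\beta-\dot\ell_\Lambda(g)\}^2\qquad(v\in\mathbb R^p),\tag{1}$$
where the scores are evaluated at $(\hat\beta,\hat\Lambda_{\hat\beta})$. The closed-form estimator of Zhang et al. (2023) is $\hat I_n(\mathcal U)$. We propose $\hat I_n(S_{\hat\beta})$ in its place.

Call an endpoint *active* if it lies in $[u_1,t_{\max}]$. The knots in $S$ divide the active endpoints from $\min S$ onwards into *blocks*, each beginning with a knot. The blocks of $\mathcal U$ are called *cells*. Every cell is a nonempty run of right endpoints followed by a nonempty run of left endpoints.

### 3.3 The limiting tree

Let $f_L$ and $f_R$ be the densities of $L$ and $R$ on $[\zeta,\tau]$. Put $f=f_L+f_R$ and $\pi=f_R/f$. Draw a root subject $o$ from the true model, and give each of its endpoints a cell as follows.

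1. If the endpoint is at $t$, extend its side to a two-sided sequence of labels. The other labels are independent, and each equals "right" with probability $\pi(t)$.
2. Cut the sequence wherever "left" is followed by "right". The piece containing the given endpoint is its cell.
3. Attach an independent new subject to every other label in the cell. Draw it conditionally on $L=t$ or $R=t$, according to the label.

Repeat these steps for the second endpoint of each new subject that has one. On the resulting tree, use the true weights and let $c(j)$ be the cell of endpoint $j$. For $y$ indexed by subjects, define
$$(Hy)_i=\frac12\sum_{j\in i}a_j\,\frac{\sum_{j'\in c(j)}a_{j'}y_{i(j')}}{\sum_{j'\in c(j)}a_{j'}^2},\qquad \mathcal J_k=E\big[\tilde\ell_o\{(\mathrm{Id}-H)^k\tilde\ell\}_o^\top\big].\tag{2}$$
The map $\mathrm{Id}-H$ is one damped step of fitting each cell separately. Thus $\mathcal J_k$ involves only $k$ generations of the tree.

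## 4 Asymptotic Results

### 4.1 Idea of proof

Up to a negligible error, $n\mathcal I-\hat I_n(S)$ is the sum of squares explained when the efficient scores are regressed on the nuisance scores. To study it, we regard cells as vertices and subjects as edges. Small sets of cells span few edges, and every cell is joined by short paths to both a left-censored and a right-censored subject. These facts make the nuisance Gram matrix comparable to its diagonal.

The explained sum of squares is then comparable to a sum of squared, normalized increments of a random walk. That sum is $o_P(n)$ exactly when there are $o_P(n)$ blocks. The comparison also makes the iteration in (2) converge geometrically, so the limit is determined by the local structure of the graph.

For the positive results, we show that a jump of $\hat\Lambda_\beta$ forces two independent random walks with drift of order $\delta=(\log n/n)^{1/3}$ to stay nonnegative. Each does so with probability $O(\delta)$. There are therefore $O_P(n\delta^2)$ jumps, too few to cause overfitting at the root-$n$ scale.

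### 4.2 Results for the least squares estimator

**Condition 1.** The vector $X$ is bounded and has a positive definite covariance matrix. The function $\Lambda^*$ has a continuous positive derivative on $[\zeta,\tau]$, and $\Lambda^*(\zeta)>0$.

**Condition 2.** For some $0<\eta\le\min(\zeta,\tau-\zeta)$, consecutive inspection times are at least $\eta$ apart.

**Condition 3.** Given $X=x$, the times $U_1$ and $U_K$ have densities $q_0(t\mid x)$ and $q_\infty(t\mid x)$, and the pairs $(U_k,U_{k+1})$, $1\le k<K$, have intensity $q(s,t\mid x)$. The following hold on $[\zeta,\tau]$, uniformly in $x$.

- These functions are bounded, and $q_0$ and $q_\infty$ are Lipschitz.
- The maps $t\mapsto q(\cdot,t\mid x)$ and $t\mapsto q(t,\cdot\mid x)$ are Lipschitz into $L_1$.
- The total inspection intensity $q_0(t\mid x)+\int q(s,t\mid x)\,ds=q_\infty(t\mid x)+\int q(t,s\mid x)\,ds$ is bounded away from zero.

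**Condition 4.** $\hat\beta-\beta^*=O_P(n^{-1/2})$.

Conditions 1–3 are of the usual kind for separated inspections. They include current status data and allow the inspection times to depend on $X$. Condition 4 covers the maximum likelihood estimator and the lasso with penalty $\lambda=O(n^{1/2})$ (Zeng et al., 2016; Zhang et al., 2023). By contiguity, the theorems below also hold under the local alternatives $\beta^*+n^{-1/2}\theta$.

**Theorem 1.** *Assume Conditions 1–4. Let $S_n\subset\mathcal U$ be chosen from the data in any way, with mesh tending to zero in probability. Then $\hat I_n(S_n)/n\preceq\mathcal I+o_P(1)$, and the following are equivalent:*

1. *$|S_n|=o_P(n)$;*
2. *$\hat I_n(S_n)/n\to\mathcal I$ in probability;*
3. *$v^\top\hat I_n(S_n)v/n\to v^\top\mathcal Iv$ in probability for some $v\ne0$.*

**Theorem 2.** *Under Conditions 1–4, the matrices $\mathcal J_k$ in (2) decrease geometrically fast to a limit $\mathcal J$, and*
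$$\hat I_n(\mathcal U)/n\to\mathcal J\ \text{ in probability},\qquad 0\prec\mathcal J\prec\mathcal I.$$

The local asymptotics of Zhang et al. (2023) are centred at $\beta^*=0$. For current status data the limit at that point is explicit. Write $F(t)=1-e^{-\Lambda^*(t)}$, and for $0<x<1$ put
$$\omega(x)=\sum_{a,b\ge1}x^a(1-x)^b\,\frac{a(1-x)^4+bx^4}{a(1-x)^2+bx^2}.$$

**Theorem 3.** *Assume Conditions 1–4 with $K=1$ and $\beta^*=0$. Let*
$$\Sigma(t)=\Lambda^*(t)^2\,\frac{1-F(t)}{F(t)}\,\mathrm{cov}(X\mid U_1=t).$$
*Then $\mathcal I=E\,\Sigma(U_1)$ and $\mathcal J=E\big[\{1-\omega(F(U_1))\}\Sigma(U_1)\big]$. Moreover,*
$$\omega(x)\ge\omega(1/2)=\frac14,\qquad\omega(x)\ge\frac{(1-x)^4}{(1-x)^2+x}.$$
*Hence $\mathcal J\preceq\frac34\mathcal I$. The constant $3/4$ is sharp, and no bound $\mathcal J\succeq c\,\mathcal I$ with $c>0$ holds over all designs.*

For example, $F(\tau)\le0.1$ gives $\mathcal J\preceq0.28\,\mathcal I$. In that case $m\le0.1n+o_P(n)$, so the degrees-of-freedom factor $n/(n-m)$ does not repair the estimator.

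Underestimating the information makes Wald intervals conservative. After the lasso it can have the opposite effect. Take $p=1$ and put $\hat J=\hat I_n(\mathcal U)/n$ and $\hat b=\lambda/(n^{1/2}\hat J)$. Given $\hat\beta>0$, the scaled one-step estimator of Zhang et al. (2023) is $\bar\theta=n^{1/2}\hat\beta+\hat b$. Their interval $CI_n$ uses the pivot of Lee et al. (2016). It contains those $\theta'$ for which $\bar\theta$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $N(\theta',1/\hat J)$ truncated to $[\hat b,\infty)$.

**Corollary 4.** *Let $p=1$, and assume Conditions 1–4 at $\beta^*=0$, where $\hat\beta$ is the lasso estimator and $\lambda/n^{1/2}\to\lambda_0>0$. Put $\rho=\mathcal J/\mathcal I$. Under the local alternative $n^{-1/2}\theta$,*
$$\lim_{\theta\to\infty}\lim_{n\to\infty}\mathrm{pr}(\theta\in CI_n\mid\hat\beta>0)=\mathrm{pr}\Big\{\big|\rho^{1/2}Z+\lambda_0(1-\rho)\mathcal J^{-1/2}\big|\le z_{1-\alpha/2}\Big\},$$
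*where $Z$ is standard normal with quantile $z_{1-\alpha/2}$. The right side tends to zero as $\lambda_0\to\infty$.*

If the lasso thresholds at two standard errors, so that $\lambda_0=2\mathcal I^{1/2}$, this limit for a nominal 95% interval is 0.78 at $\rho=1/2$ and 0.02 at $\rho=1/4$.

### 4.3 Results for the reduced knots and the profile likelihood

Fix any $\nu>0$ and let $\mathcal B_n=\{\beta:\|\beta-\beta^*\|<\nu n^{-1/2}\}$.

**Theorem 5.** *Under Conditions 1–4,*
$$\Big|\bigcup_{\beta\in\mathcal B_n}S_\beta\Big|=O_P(n^{1/3}\log^{2/3}n),\qquad \hat I_n(S_{\hat\beta})/n=\mathcal I+O_P(n^{-1/2}).$$

**Theorem 6.** *Under Conditions 1–3, $pl_n$ is continuously differentiable and*
$$\sup_{\beta\ne\beta'\in\mathcal B_n}\frac{\|n^{-1}\{\nabla pl_n(\beta)-\nabla pl_n(\beta')\}+\mathcal I(\beta-\beta')\|}{\|\beta-\beta'\|}=O_P(n^{-1/2}).$$

The PRES and sPRES estimators are fixed linear combinations of difference quotients of $\nabla pl_n$. A normalized second difference of $pl_n$ is an average of such quotients. Under Condition 4, all three therefore estimate $\mathcal I$ with error $O_P(n^{-1/2})$, uniformly over increments $0<\epsilon\le\nu n^{-1/2}$. In this model, a cube-root rate for the nuisance parameter is no obstacle to the parametric rate for the observed profile information.

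## 5 Discussion

Theorem 2 and Corollary 4 agree qualitatively with both difficulties that Zhang et al. (2023) reported for least squares. Under our conditions these difficulties persist in large samples. The remedy is to delete the regressors for which the fitted jump is zero, which also makes the regression smaller.

The results are asymptotic and concern the exact maximizer $\hat\Lambda_\beta$. They do not cover rounding error or an EM algorithm stopped early, and we have not studied finite samples numerically. Continuity of the inspection times matters, since on a fixed grid the number of knots is bounded. Separation of the inspections is used throughout, and the non-separated case remains open.

## 6 Appendix

### 6.1 The order of the proofs

We begin with facts about the population model and uniform bounds on $\hat\Lambda_\beta$. We then compare the Gram matrix with its diagonal and prove Theorems 1–3. Theorems 5 and 6 do not use that comparison. Corollary 4 is proved last.

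Fix $v\ne0$, put $r_i=v^\top\tilde\ell_i$, and write $g^*$ for $v^\top g^*$. Positive constants $c,C$ do not depend on $n$, and $C_M$ may also depend on the constant $M$ of Lemma 8. The quantities $w,d,a_j$ are evaluated at the truth, on the original data. Their hatted versions are evaluated at $(\beta,\hat\Lambda_\beta)$. We set $\hat a_j=0$ at inactive endpoints, which changes no estimated score.

### 6.2 Preliminaries

By Conditions 1 and 2, $d\ge d_0$ for some $d_0>0$, and every inspection interval has conditional probability at least $c$. Thus $f_L$, $f_R$ and $|a_j|$ lie in $[c,C]$, and $(L,R)$ has a bounded density on $[\zeta,\tau]^2$.

A *mark* $b_j$ is a bounded function of the side of $j$ and the data of its subject. Put $\Gamma b(t)=f(t)E(b_j\mid t_j=t)$, so that
$$E\sum_{j\in i}b_jg(t_j)=\int g\,\Gamma b.$$
Call $b$ *centred* if $\Gamma b=0$. If $b_j$ is uniformly Lipschitz in $t_j$, then $\Gamma b$ is Lipschitz by Condition 3.

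A small bounded perturbation of $(\beta^*,\Lambda^*)$ still gives the inspection intervals positive probabilities that sum to one. The usual score and information identities therefore hold in all bounded directions. In particular, the mark $a_j$ is centred.

A *window* is a nonrandom interval shorter than $\eta$. It contains at most one endpoint of each subject. Given the positions of the endpoints in a window, their marks are therefore independent.

Let $N_L(\Delta)$, $N_R(\Delta)$ and $N(\Delta)$ count the left, right and all endpoints in $\Delta$. For any fixed centred mark $b$, the following hold with high probability for all intervals $\Delta,\Delta'\subset[\zeta,\tau]$:
$$cn|\Delta|-C\log n\le N_L(\Delta),N_R(\Delta)\le C(n|\Delta|+\log n),\tag{3}$$
$$\#\{i:L_i\in\Delta,\ R_i\in\Delta'\}\le C(n|\Delta||\Delta'|+\log n),\tag{4}$$
$$\Big|\sum_{t_j\in\Delta}b_j\Big|\le C\{N(\Delta)\log n\}^{1/2}.\tag{5}$$
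For (3) and (4), use Bernstein's inequality and a union bound over a grid of spacing $1/n$. For (5), use Hoeffding's inequality conditionally within each of finitely many windows. By (3), every cell has length $O(\log n/n)$. Also there are $O(\log n)$ inactive endpoints, all within $O(\log n/n)$ of $\zeta$ or $\tau$.

**Lemma 7.** *Let $\mathcal Ag=\Gamma\{a\,\dot\ell_\Lambda(g)\}$.*

*(a) For each Lipschitz $\gamma$, the equation $\mathcal Ak=\gamma$ has a Lipschitz solution. In particular $g^*$ is Lipschitz, and $\xi_j=a_jr_{i(j)}$ is a centred mark.*

*(b) The function $\sigma^2(t)=E(\xi_j^2\mid t_j=t)$ is continuous and almost everywhere positive.*

**Proof.** (a) We have $\mathcal Ag(t)=\Gamma(a^2)(t)g(t)-\int\chi(t,s)g(s)\,ds$. Here $\Gamma(a^2)\ge c$ is Lipschitz, $\chi$ is bounded, and $t\mapsto\chi(t,\cdot)$ is Lipschitz into $L_1$.

If $\mathcal Ag=0$, then $P\dot\ell_\Lambda(g)^2=\int g\,\mathcal Ag=0$. Right endpoints in $[\zeta,\zeta+\eta)$ have partner $0$, so $g=0$ almost everywhere there. Induction in steps of $\eta$ gives $g=0$. By the Fredholm alternative, $\mathcal A$ is invertible on $L_2$. The identity $k=(\gamma+\int\chi k)/\Gamma(a^2)$ shows that $k$ is bounded, and then that it is Lipschitz. Finally, the normal equation for $g^*$ is $\mathcal Ag^*=\Gamma(a\,v^\top\ell_\beta)$, which says that $\Gamma\xi=0$.

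(b) Continuity follows from (a). Put
$$G_x(t)=e^{-w\Lambda^*(t)}\{v^\top x\,\Lambda^*(t)-g^*(t)\},\qquad G_x(0)=G_x(\infty)=0.$$
Then $r$ is a positive multiple of $G_X(R)-G_X(L)$. Suppose that $\sigma^2$ vanishes on a set $Z_0$ of positive measure. For almost every $x$ and almost every $t\in Z_0$, the value $G_x(t)$ is either zero or is taken by $G_x$ on a set of positive measure. For each $x$ there are only countably many such values.

Choose two such points $x,x'$ with $v^\top x\ne v^\top x'$. On some set of positive measure, $G_x$ and $G_{x'}$ equal constants $c_1$ and $c_2$. Eliminating $g^*$ gives
$$v^\top(x-x')y=c_1e^{wy}-c_2e^{w'y}$$
for uncountably many $y$, hence for all real $y$ by analyticity. Letting $y\to-\infty$ gives a contradiction. ∎

### 6.3 Uniform bounds for the profile estimator

The log likelihood has a negative definite Hessian in $\Lambda\in\mathcal G(\mathcal U)$. Indeed, if $g\ne0$, a right endpoint in the first cell where $g\ne0$ has $g(R)\ne g(L)$. Since every cell contains a left endpoint, the likelihood vanishes as any value of $\Lambda$ tends to infinity. Thus $\hat\Lambda_\beta$ exists and is unique.

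Put $W(t)=\sum_{t_j\ge t}\hat a_j$. Optimality gives $W\le0$ on $\mathcal U$ and $W=0$ on $S_\beta$, which contains $u_1$. Within a cell the positive weights precede the negative ones, so $W\le0$ everywhere. Hence, for $u\in S_\beta$ and all $t$,
$$\sum_{u\le t_j<t}\hat a_j\ge0,\qquad\sum_{t\le t_j<u}\hat a_j\le0.\tag{6}$$
The second inequality also holds for $u=\tau$. The weights sum to zero on each block of $S_\beta$.

Let $\delta=(\log n/n)^{1/3}$. Define $e(t)=1$ if $t$ is within $\delta^2$ of $\{\zeta,\tau\}$, $e(t)=\delta^{1/2}$ if this distance is between $\delta^2$ and $\delta$, and $e(t)=\delta$ otherwise. Put $e_i=\sum_{j\in i}e(t_j)$. Then
$$\int e^2\le C\delta^2,\qquad\sum_ie_i^2=O_P(n\delta^2).\tag{7}$$

The next lemma is a regression version of the uniform bounds in Groeneboom & Wellner (1992) and Groeneboom (1996). We prove it by a maximum principle.

**Lemma 8.** *For each $\varepsilon_0>0$ there is an $M$ such that, for large $n$, the following hold for all $\beta\in\mathcal B_n$ with probability at least $1-\varepsilon_0$:*

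*(a) $|\hat\Lambda_\beta-\Lambda^*|\le Me$ on $[\zeta,\tau]$, and $S_\beta$ has mesh at most $M\delta$;*

*(b) $1/M\le|\hat a_j|\le M$ for active $j$, and $|\hat a_j-a_j|\le Me_{i(j)}$ for all $j$.*

**Proof.** Work on the event (3)–(5). Put $D=\hat\Lambda_\beta-\Lambda^*$. For $h\in\{\delta,\delta^2\}$, let $\varepsilon=\{\log n/(nh)\}^{1/2}$, which equals $\delta$ or $\delta^{1/2}$, respectively. We first show
$$D\le C\varepsilon\ \text{ on }[\zeta,\tau-h],\qquad D\ge-C\varepsilon\ \text{ on }[\zeta+h,\tau].\tag{8}$$
Let $\psi(t)=1-e^{-\kappa t}$ and $\Theta=e^{\kappa\eta/2}-1$ for a large constant $\kappa$. Until $\kappa$ is fixed, constants do not depend on it. The function $\phi$ is decreasing and convex in $d$, satisfies $\phi\le1/d$, and is Lipschitz for $d\ge d_0/2$ and $w$ in a compact subset of $(0,\infty)$.

*Upper bound.* Suppose $\mu=\max_{[\zeta,\tau-h]}D/\psi$ is positive. Since $\Lambda^*+\mu\psi$ is increasing, the maximum is attained at some $u\in S_\beta$. Put $z=\mu e^{-\kappa u}$ and $\Delta=[u,u+h)$. On $\Delta$, monotonicity gives $D\ge\mu\psi(u)-Ch$.

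A right endpoint in $\Delta$ has a partner $s\le u-\eta/2$, and $D(s)\le\mu\psi(s)$. Thus $\hat d\ge d+\Theta z-Ch$, and
$$\hat a_j\le\phi(w,d+\Theta z)+C\varepsilon.$$
Left endpoints in $\Delta$ have $\hat a_j\le-c$. So (3) and (6) force $\Theta z\le C$, and the display gives $\hat a_j\le a_j-c\Theta z+C\varepsilon$.

A left endpoint in $\Delta$ with partner at most $\tau-h$ has $\hat d\le d+z+Ch$, so $\hat a_j\le a_j+C(z+\varepsilon)$. The same bound holds if its partner is $\infty$. By (4), at most $Cnh\varepsilon$ left endpoints in $\Delta$ remain, and they satisfy $\hat a_j\le a_j+C$. Summing over $\Delta$ and using (3), (5) and (6) gives
$$0\le nh(-c\Theta z+Cz+C\varepsilon).$$
For $\kappa$ large this yields $z\le C\varepsilon$, and hence the first half of (8).

*Lower bound.* Suppose $\mu=\sup_{[\zeta+h,\tau]}(-D/\psi)$ is positive. For large $\kappa$ we have $\mu\le2\Lambda^*(\tau)$, because $\hat\Lambda_\beta\ge0$. Increasing $\kappa$ if necessary, $\Lambda^*-\mu\psi$ is increasing on $[\zeta,\tau]$ and $\mu e^{-\kappa\zeta}\le d_0/4$. The supremum is then attained as a left limit at some $u\in S_\beta\cup\{\tau\}$. Put $z=\mu e^{-\kappa u}$ and $\Delta=[u-h,u)$, so that $D\le-\mu\psi(u)+Ch$ on $\Delta$.

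An active right endpoint in $\Delta$ with partner outside $[\zeta,\zeta+h)$ has $\hat d\le d-\Theta z+Ch$. By convexity, $\hat a_j\ge a_j+c\Theta z-C\varepsilon$. At most $Cnh\varepsilon$ right endpoints in $\Delta$ remain, and they have $\hat a_j\ge0\ge a_j-C$. Every left endpoint in $\Delta$ has $\hat d\ge d-z-Ch$, so $\hat a_j\ge a_j-C(z+\varepsilon)$. Now (6) gives $0\ge nh(c\Theta z-Cz-C\varepsilon)$, which completes the proof of (8).

*The boundary.* By (8) with $h=\delta$, the mesh is $O(\delta)$, and $\hat d\ge d_0/2$ for every subject with two endpoints. Since the weights sum to zero on the first block $B_1$ and on the last block $B_2$,
$$\min_i\phi\{\hat w_i,\hat\Lambda_\beta(u_1)\}\le C\,\frac{N_L(B_1)}{N_R(B_1)},\qquad \hat\Lambda_\beta(\tau)\le C+C\,\frac{N_R(B_2)}{N_L(B_2)}.$$
For a uniform empirical distribution function $F_n$, both $\sup_tF_n(t)/t$ and $\sup_{t:F_n(t)>0}t/F_n(t)$ are $O_P(1)$ (Shorack & Wellner, 1986, Chapter 10). Both ratios above are therefore $O_P(1)$, uniformly in $\beta$. So are $1/\hat\Lambda_\beta(u_1)$ and $\hat\Lambda_\beta(\tau)$. With (8), this proves (a) and the first part of (b). The second part follows from the smoothness of $\phi$ when $e_{i(j)}<1$, and from boundedness otherwise. ∎

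From now on we work on the event of Lemma 8. When $\hat\beta$ is involved, we choose $\nu$ so that $\hat\beta\in\mathcal B_n$ with probability close to one.

### 6.4 The graph of cells

The vertices of the graph are the cells. A subject with two active endpoints is an edge between two distinct cells. A subject with one active endpoint is a *boundary edge* at its cell.

**Lemma 9.** *For each $\varepsilon\in(0,1]$ there is a $c_0>0$ such that, with high probability, every set of $k\le c_0n$ cells contains both endpoints of at most $(1+\varepsilon)k$ subjects.*

**Proof.** We adapt the first-moment count used for sparse random graphs. Put $l=\lfloor(1+\varepsilon)k\rfloor+1\le3k$, and take $c_0\le1/6$. Fix $l$ subjects, and suppose they have $2l$ endpoints lying in at most $k$ cells. Then at least $2l-k$ of the gaps between these ordered endpoints lie inside cells.

No left endpoint precedes a right endpoint in a cell. So for each such gap, either its left half contains no left endpoint or its right half contains no right endpoint. There are at most $C^l$ ways to choose $2l-k$ gaps and one alternative for each. Given the $l$ subjects and such a choice, with gap lengths $x_s$, the other subjects all comply with probability at most $\exp(-cn\sum_sx_s)$.

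The ordered endpoints have density at most $C^l(2l)!$. Integrating over the chosen gap lengths gives $(C/n)^{2l-k}$. Integrating over the $k$ remaining ordered positions gives at most $\tau^k/k!$. The probability of a violation of size $k$ is thus at most
$$\binom nl\frac{C^l(2l)!}{n^{2l-k}\,k!}\le C^l(l/n)^{l-k}\le\{C(3k/n)^\varepsilon\}^k.$$
For small $c_0$ this is at most $2^{-k}$, and it tends to zero for each fixed $k$. The sum over $k\le c_0n$ therefore tends to zero. ∎

Write $(\hat Ag)_i=\sum_{j\in i}\hat a_jg(t_j)$ and $\|g\|^2=\sum_{j\text{ active}}g(t_j)^2$.

**Lemma 10.** *With high probability, for every choice of active weights with $1/M\le|\hat a_j|\le M$ and every $g\in\mathcal G(\mathcal U)$,*
$$C_M^{-1}\|g\|^2\le\|\hat Ag\|^2\le C_M\|g\|^2.$$

**Proof.** Only the lower bound needs proof. Put $y=\hat Ag$. Select one right and one left endpoint in each cell. Starting from a cell $x$, repeatedly follow the edge of the selected right endpoint. Each step moves left by at least $\eta/2$, so the path ends with a boundary edge. Following the selected left endpoints gives a similar path to the right. Together the two paths contain at most $J$ cells, for a constant $J$. Solving for $g$ along either path gives
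$$g(x)^2\le C_M\min\Big(\max_{\text{left path}}y_i^2,\ \max_{\text{right path}}y_i^2\Big).\tag{9}$$

For a set $\mathcal E$ of edges, let $V(\mathcal E)$ be the set of cells both of whose paths meet $\mathcal E$. We claim that
$$|V(\mathcal E)|\le C|\mathcal E|.\tag{10}$$
Let $V_0$ be the set of cells incident to $\mathcal E$, so that $|V_0|\le2|\mathcal E|$. Each cell of $V(\mathcal E)$ lies on a simple path of at most $J$ cells with both ends in $V_0$. Start from $V_0$ and add these paths one at a time. A path that adds $s\ge1$ new cells adds at least $s+1\ge(1+1/J)s$ new edges.

Apply Lemma 9 with $\varepsilon=1/(2J)$. If $k$ cells have been added and $k+|V_0|\le c_0n$, then
$$(1+2\varepsilon)k\le(1+\varepsilon)(k+|V_0|),\quad\text{so}\quad k\le(2J+1)|V_0|.$$
If $(2J+2)|V_0|+J\le c_0n$, induction shows that this bound holds at every stage, which gives (10). Otherwise $|\mathcal E|\ge cn$, and (10) is trivial.

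Apply (10) to $\mathcal E_s=\{i:y_i^2>s\}$ and integrate over $s>0$. By (9),
$$\sum_xg(x)^2\le C_M\|y\|^2.\tag{11}$$

It remains to account for the sizes of the cells. Every set of $k$ cells spans at most $Ck$ edges, by Lemma 9 if $k\le c_0n$ and trivially otherwise. Repeatedly remove a cell with the fewest edges to remaining cells, and assign those edges to it. Each cell receives at most $2C$ edges. An edge $i$ assigned to $x$ satisfies $\sum_{j\in i}g(t_j)^2\le C_M\{g(x)^2+y_i^2\}$. The active endpoint of a boundary edge satisfies $g(t_j)^2\le M^2y_i^2$. Summing and using (11) finishes the proof. ∎

### 6.5 Proof of Theorem 1

For a Lipschitz function $k$, let $k_S\in\mathcal G(S)$ be the step function agreeing with $k$ at the knots. Let $\hat\Pi_S$ be the orthogonal projection of $\mathbb R^n$ on $\hat A\mathcal G(S)$. Take $S=S_n$. By Lemma 8, (7) and the mesh assumption, the vector of residuals in (1) at $g=g^*_S$ differs from $r$ by $o_P(n^{1/2})$ in norm. Hence
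$$v^\top\hat I_n(S)v=\|(\mathrm{Id}-\hat\Pi_S)r\|^2+o_P(n)=nv^\top\mathcal Iv-\|\hat\Pi_Sr\|^2+o_P(n).\tag{12}$$
By polarization, this gives the first assertion.

Define
$$\Omega(S)=\sum_B\frac1{N(B)}\Big(\sum_{j\in B}\xi_j\Big)^2,$$
where the sum is over the blocks of $S$. This is the squared norm of the projection of $(\xi_j)_{j\text{ active}}$ on $\mathcal G(S)$. We have
$$\|\hat\Pi_Sr\|=\sup_{g\in\mathcal G(S)}\frac{\sum_j\hat a_jr_{i(j)}g(t_j)}{\|\hat Ag\|},\qquad\sum_j(\hat a_jr_{i(j)}-\xi_j)^2=o_P(n).$$
By Lemma 10, $\|\hat\Pi_Sr\|^2=o_P(n)$ if and only if $\Omega(S)=o_P(n)$. It suffices to show, for each $v\ne0$, that this is equivalent to $|S|=o_P(n)$.

Partition $[\zeta,\tau]$ into finitely many windows and fix an integer $N$. Cut the ordered endpoints of each window into *strings* of $N$ endpoints, the last possibly shorter. For large $n$ there are at most $3n/N$ strings.

*Sufficiency.* Enlarge $\mathcal G(S)$ to the vectors that are arbitrary on strings containing a knot or an inactive endpoint, and constant on each other string. Strings of the first kind contribute at most $CN(|S|+\log n)$ to the squared projection. For every string $B$, the quantity $(\sum_B\xi_j)^2/N(B)$ has conditional mean at most $C$. Thus
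$$\Omega(S)\le CN(|S|+\log n)+\Omega_N,\qquad E\Omega_N\le Cn/N.$$
If $|S|=o_P(n)$, let $n\to\infty$ and then $N\to\infty$.

*Necessity.* Put $Z_j=\sum_{t_{j'}<t_j}\xi_{j'}$. Call an ordered pair $(j,j')$ in the same string *close* if $|Z_j-Z_{j'}|\le1$, and let $Y_N$ count the close pairs.

If two knots in a string are not close, the Cauchy–Schwarz inequality shows that the blocks between them contribute at least $1/N$ to $\Omega(S)$. This happens in at most $N\Omega(S)$ strings. On the other hand, at least $|S|^2N/(3n)$ ordered pairs of knots share a string, again by Cauchy–Schwarz. Therefore, for every $S$,
$$\Big(\frac{|S|}n\Big)^2\le\frac{3Y_N}{nN}+\frac{3N^2\Omega(S)}n.\tag{13}$$

Let $s=N^{-1/2}$. In a string on which $\sigma^2\ge s$, the Berry–Esseen inequality bounds the conditional probability that two endpoints $k\ge1$ places apart are close by $C(ks)^{-1/2}$. With high probability, every other string lies in $\{\sigma^2<2s\}$, by (3) and uniform continuity. So with high probability, $Y_N/(nN)$ is bounded by a variable with mean at most
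$$C\big[N^{-1/4}+\mathrm{Leb}\{\sigma^2<2N^{-1/2}\}\big].$$
This tends to zero as $N\to\infty$, by Lemma 7(b). If $\Omega(S)=o_P(n)$, then (13) gives $|S|=o_P(n)$. ∎

### 6.6 Proof of Theorem 2

*Reduction to a local statistic.* Write $\hat A$ as a matrix in the basis of cell indicators. Let $\hat D$ be the diagonal of $\hat A^\top\hat A$, and put $\hat H=\frac12\hat A\hat D^{-1}\hat A^\top$. This is the operator in (2) on the sample graph, with estimated weights.

Each row of $\hat A$ has at most two nonzero entries, so $\hat A^\top\hat A\preceq2\hat D$. With Lemma 10, this places the nonzero eigenvalues of $\hat H$ in $[C_M^{-1},1]$. Also $\hat H$ has the same range as $\hat A$. Hence
$$0\le r^\top(\mathrm{Id}-\hat H)^kr-\|(\mathrm{Id}-\hat\Pi_{\mathcal U})r\|^2\le(1-C_M^{-1})^k\|r\|^2.\tag{14}$$

*The local limit.* We use local weak convergence (Aldous & Steele, 2004). Fix $k$ and let $Y_i=\tilde\ell_i\{(\mathrm{Id}-\hat H)^k\tilde\ell\}_i^\top$. It depends only on the neighbourhood of $i$ of depth $k$. For a given shape of that neighbourhood, it is continuous in the weights and efficient scores.

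Choose two subjects uniformly at random and expose their neighbourhoods one cell at a time. Suppose that finitely many subjects, and the contents of finitely many intervals of length $O(1/n)$, have been exposed. The remaining subjects are independent, with the true law conditioned on avoiding those intervals. The conditioning event has probability $1-O(1/n)$.

Let $t$ be an exposed endpoint whose cell is still unknown. It was drawn from a bounded density. For fixed $h$, the interval $[t-h/n,t+h/n]$ therefore avoids the exposed intervals and the other exposed endpoints with high probability. It also stays at distance more than $\delta$ from $\{\zeta,\tau\}$ with high probability.

Expose the subjects with an endpoint in this interval. By the Poisson approximation to the binomial and Condition 3, their rescaled positions $n(t_j-t)$, sides, partners and covariates are within $o(1)$ in total variation of a marked Poisson process. Its rate is $f(t)$, and its marks are independent with the law of an endpoint at $t$. The cell of $t$ is determined inside the interval, except with a probability that vanishes as $h\to\infty$, uniformly in $t$. This reproduces steps 1–3 of Section 3.3.

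The first $k$ generations of the tree are almost surely finite. The two neighbourhoods thus converge jointly to independent copies of them. By Lemma 8, estimated and true weights have the same limit. Computing two moments shows that the average of any bounded continuous function of $Y_i$ converges in probability to its expectation on the tree. Since $\mathrm{Id}-\hat H$ is a contraction and $\tilde\ell$ is bounded, $n^{-1}\sum_i\|Y_i\|^2\le C$. Truncation now gives
$$n^{-1}\sum_iY_i\to\mathcal J_k\quad\text{in probability}.$$

The same argument applies with the true weights, for which $M$ is a fixed constant. It shows, through (14), that $\mathcal J_k$ decreases geometrically fast to a limit $\mathcal J$. With the estimated weights, (12) and (14) give $\hat I_n(\mathcal U)/n\to\mathcal J$.

*Strict inequalities.* Group the endpoints in $[\zeta,\zeta+\eta/2]$ into consecutive disjoint pairs. Given the positions, each pair is independently of type (left, right) with probability at least $c$. Hence $m\ge cn$ with high probability, and Theorem 1 gives $\mathcal J\prec\mathcal I$.

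Given $R=t$, the law of $X$ has a density bounded below relative to its marginal law. So each pair also has probability at least $c$ of being of type (right, right) with $|v^\top(X-X')|\ge c$. These two subjects are left-censored and share a cell. Their residuals in (1) have the form $\hat a\{v^\top X\hat\Lambda(R)-g(R)\}$, with common values of $\hat\Lambda$ and $g$. If the pair lies beyond $\zeta+\delta$, its squared residuals sum to at least $c$ for every $g$. Thus $v^\top\mathcal Jv>0$. ∎

### 6.7 Proof of Theorem 3

When $K=1$, the tree is a single cell and $2H$ is a projection. Hence $\mathcal J=\mathcal I-E\{\tilde\ell_o(2H\tilde\ell)_o^\top\}$.

Condition on $U_1=t$, and put $x=F(t)$ and $\bar x=1-x$. Then $\pi(t)=x$, the right and left weights are $\bar x/x$ and $-1$, and
$$\tilde\ell_{i(j)}=a_j\Lambda^*(t)\{X_{i(j)}-E(X\mid U_1=t)\}.$$
The covariates are independent of the labels and $Ea_j^2=\bar x/x$. This gives the formula for $\mathcal I$.

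Cross terms between different subjects have mean zero. The fraction of $\Sigma(t)$ that is lost is therefore $(x/\bar x)E(a_o^4/\sum_ja_j^2)$, where $a_o$ is the weight of the root and the sum is over its cell. The root occupies a specified place in a cell with $a$ right and $b$ left labels with probability $x^{a+1}\bar x^{b+1}$. Summing over places, the fraction equals
$$x^2\sum_{a,b\ge1}x^a\bar x^b\,\frac{a(\bar x/x)^4+b}{a(\bar x/x)^2+b}=\omega(x).$$

Let $A$ and $B$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/\bar x$ and $1/x$. Then
$$\omega(x)=\bar x^2s+x^2(1-s),\qquad s=E\frac{A\bar x^2}{A\bar x^2+Bx^2}.$$
Using $A\ge1$ and Jensen's inequality gives $s\ge\bar x^2/(\bar x^2+x)$. This proves the second bound.

For the first, assume by symmetry that $x\le1/2$. The Laplace transform of $Bx^2$ is
$$\varphi_x(y)=\{1+(e^{yx^2}-1)/x\}^{-1},$$
and that of $A\bar x^2$ is $\varphi_{\bar x}$. Since $\varphi_x(y)$ decreases in $x$,
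$$s=-\int_0^\infty\varphi_{\bar x}'\varphi_x\ge-\int_0^\infty\varphi_{\bar x}'\varphi_{\bar x}=\frac12.$$
Thus $\omega(x)\ge(x^2+\bar x^2)/2\ge1/4=\omega(1/2)$. The function $\omega$ is continuous. Designs on which $F$ stays near $1/2$, or near $0$, give the last two claims. ∎

### 6.8 Proof of Theorem 5

#### 6.8.1 The number of jumps

We need a standard estimate for random walks, whose proof is included for completeness.

**Lemma 11.** *Let $Y_1,\dots,Y_k$ be independent, with $|Y_j|\le C_0$, $EY_j^2\ge c_0$ and $0\le EY_j\le\varepsilon$. The probability that all partial sums are nonnegative is at most $C(\varepsilon+k^{-1/2})$, where $C$ depends only on $c_0$ and $C_0$.*

**Proof.** We may assume that $\varepsilon\ge k^{-1/2}$ and that $h=c_0/(4\varepsilon)\ge C_0$. Stop the partial sums $Z_j$ at the first exit from $[0,h]$, or at time $k$, and call this time $\varsigma$. Optional stopping gives $EZ_\varsigma\le\varepsilon E\varsigma$ and $EZ_\varsigma^2\ge c_0E\varsigma$. Since $Z_\varsigma^2\le C_0^2+2h(Z_\varsigma+C_0)$, it follows that $E\varsigma\le Ch$. The event in question requires $\varsigma=k$ or $Z_\varsigma>h$. By Markov's inequality, its probability is at most $E\varsigma/k+(\varepsilon E\varsigma+C_0)/h\le C\varepsilon$. ∎

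Partition $[\zeta,\tau]$ into a bounded number of windows on which $e$ is constant. Consider one with $e=\varepsilon$, and condition on the positions $t_1<\dots<t_N$ of its endpoints. Put $Y_j^\pm=\pm a_j+Me_{i(j)}$. A partner has a bounded conditional density on $[\zeta,\tau]$, and $\int e\le C\delta$. Therefore $0\le EY_j^\pm\le C_M\varepsilon$. Also $E(Y_j^\pm)^2\ge c$, because each side has probability at least $c$.

Suppose $t_j\in S_\beta$ for some $\beta\in\mathcal B_n$. By (6) and Lemma 8(b), all partial sums of $Y_j^+,\dots,Y_N^+$ and of $Y_{j-1}^-,\dots,Y_1^-$ are nonnegative. These two events are independent and do not involve $\beta$. By Lemma 11, the expected number of indices for which both occur is at most
$$C_M\sum_{j=1}^N(\varepsilon+j^{-1/2})\{\varepsilon+(N-j+1)^{-1/2}\}\le C_M(N\varepsilon^2+1).$$
Summing over windows and using (7) gives $|\bigcup_\beta S_\beta|=O_P(n\delta^2)$, the first assertion.

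#### 6.8.2 Substitution of the estimated hazard

Define three functions of $(\beta,\Lambda,g)$:
$$\Psi_0=v^\top\ell_\beta-\dot\ell_\Lambda(g),\qquad\Psi_1=\Psi_0^2,\qquad\Psi_2=-\frac{\partial^2}{\partial s^2}\ell(\beta+sv,\Lambda-sg)\Big|_{s=0}.$$
At $(\beta^*,\Lambda^*)$ we have $P\Psi_0=0$ and $P\Psi_1=P\Psi_2$ for every bounded $g$. The latter is minimized at $g^*$, with value $v^\top\mathcal Iv$. In all three cases, therefore, the mark $\partial\Psi/\partial g(t_j)$ at $(\beta^*,\Lambda^*,g^*)$ is centred.

**Lemma 12.** *For each of these functions $\Psi$ there is a Lipschitz $k$, with $k=0$ for $\Psi_0$, such that uniformly in $\beta\in\mathcal B_n$, with $S=S_\beta$,*
$$\mathbb P_n\Psi(\beta,\hat\Lambda_\beta,g^*_S)=\mathbb P_n\{\Psi(\beta^*,\Lambda^*,g^*)+\dot\ell_\Lambda(\beta^*,\Lambda^*)(k)\}+O_P(\|\beta-\beta^*\|+\delta^2\log n).$$

**Proof.** Let $\gamma=\Gamma\{\partial\Psi/\partial\Lambda(t_j)\}$, evaluated at $(\beta^*,\Lambda^*,g^*)$. It is Lipschitz, so Lemma 7 gives a Lipschitz $k$ with $\mathcal Ak=\gamma$. For $\Psi_0$, the information identity gives $\gamma=-\Gamma\xi=0$.

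Put $\tilde\Psi(\beta,\Lambda,g,k)=\Psi(\beta,\Lambda,g)+\dot\ell_\Lambda(\beta,\Lambda)(k)$. The estimated weights sum to zero on each block, so
$$\mathbb P_n\Psi(\beta,\hat\Lambda_\beta,g^*_S)=\mathbb P_n\tilde\Psi(\beta,\hat\Lambda_\beta,g^*_S,k_S).$$
The information identity also gives $\Gamma\{\partial\dot\ell_\Lambda(k)/\partial\Lambda(t_j)\}=-\mathcal Ak$. Hence the derivatives of $\tilde\Psi$ with respect to $\Lambda(t_j)$, $g(t_j)$ and $k(t_j)$ are all centred marks at $(\beta^*,\Lambda^*,g^*,k)$.

Expand $\tilde\Psi$ to first order in these three arguments. The remainder for subject $i$ is at most $C_M(\|\beta-\beta^*\|+e_i^2)$. This follows from Taylor's theorem if $e_i<1$, and from boundedness otherwise. By (7), the remainders have the required order.

Each linear term has the form $\sum_jb_jD(t_j)$, where $b$ is centred and $D$ is one of $\hat\Lambda_\beta-\Lambda^*$, $g^*_S-g^*$ and $k_S-k$. The knots cut $[\zeta,\tau]$ into $|S|+1$ intervals $\Delta$. On each, $|D|\le C_Me$ and $D$ has total variation at most $C_M\delta$. Summation by parts and (5) give
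$$\Big|\sum_{t_j\in\Delta}b_jD(t_j)\Big|\le C_M\{N(\Delta)\log n\}^{1/2}\min_\Delta e\le C_M\Big\{\log n\sum_{t_j\in\Delta}e(t_j)^2\Big\}^{1/2}.$$
By Cauchy–Schwarz, the total is at most $C_M\{(|S|+1)\log n\sum_ie_i^2\}^{1/2}=O_P(n\delta^2\log^{1/2}n)$. ∎

#### 6.8.3 Minimization over the reduced knots

**Lemma 13.** *For $\Psi=\Psi_1$ and $\Psi=\Psi_2$, uniformly in $\beta\in\mathcal B_n$,*
$$\min_{g\in\mathcal G(S_\beta)}\mathbb P_n\Psi(\beta,\hat\Lambda_\beta,g)=v^\top\mathcal Iv+O_P(n^{-1/2}).$$

**Proof.** Write $S=S_\beta$. By Lemma 12 and the central limit theorem, the claim holds with $g^*_S$ in place of the minimizer. For $g\in\mathcal G(S)$,
$$n\mathbb P_n\{\Psi(\beta,\hat\Lambda_\beta,g^*_S+g)-\Psi(\beta,\hat\Lambda_\beta,g^*_S)\}=\sum_{j\text{ active}}\hat b_jg(t_j)+Q(g).$$
Here $|\hat b_j-b_j|\le C_Me_{i(j)}$ for a centred mark $b$, and $Q=\sum_iQ_i$ is a sum of nonnegative quadratic forms. For $\Psi_1$, $Q_i(g)=(\hat Ag)_i^2$. For $\Psi_2$ and active $R_i$,
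$$Q_i(g)=|\partial_d\phi(\hat w_i,\hat d_i)|\,\{g(R_i)-g(L_i)\}^2.$$
In both cases, $g(R_i)^2\le C_M\{Q_i(g)+g(L_i)^2\}$ whenever $R_i$ is active.

The weights sum to zero on each block $B$, so $N_L(B)\le M^2N_R(B)$. Let $V(t)$ be the sum of $g(R_i)^2$ over active $R_i\le t$. Since blocks are shorter than $\eta/2$,
$$V(t)\le C_M\{Q(g)+V(t-\eta/2)\}.$$
A bounded number of iterations gives $\|g\|^2\le(1+M^2)V(\tau)\le C_MQ(g)$.

The decrease obtained by minimizing over $g$ is therefore at most
$$C_M\sum_B\frac1{N(B)}\Big(\sum_{j\in B}\hat b_j\Big)^2\le C_M\Big(|S|\log n+\sum_ie_i^2\Big)=O_P(n\delta^2\log n),$$
where we used (5). This is $o_P(n^{1/2})$. ∎

Lemma 13 with $\Psi_1$ and $\beta=\hat\beta$, followed by polarization, completes the proof of Theorem 5. ∎

### 6.9 Proof of Theorem 6

The jump sizes of $\hat\Lambda_\beta$ maximize, over a fixed cone, a smooth function with negative definite Hessian. They are therefore locally Lipschitz in $\beta$. It follows that $\nabla pl_n(\beta)=n\mathbb P_n\ell_\beta(\beta,\hat\Lambda_\beta)$ and that this gradient is locally Lipschitz.

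By Rademacher's theorem, the jump sizes are differentiable at almost every $\beta$. Fix such a point, and let $g$ be minus the derivative of $\hat\Lambda_\beta$ in direction $v$. A jump size that vanishes at $\beta$ is minimal there, so its derivative is zero. Hence $g\in\mathcal G(S_\beta)$.

Positive jumps stay positive near $\beta$, so their score equations can be differentiated. If $\mathcal H$ is the Hessian of $\mathbb P_n\ell$ in $(\beta,\Lambda)$, this gives
$$\mathcal H\{(v,-g),(0,k)\}=0\quad\text{for all }k\in\mathcal G(S_\beta).$$
These are the normal equations for minimizing $\mathbb P_n\Psi_2$. Thus $n^{-1}\nabla^2pl_n(\beta)$ is a symmetric Schur complement, and
$$-n^{-1}v^\top\nabla^2pl_n(\beta)v=-\mathcal H\{(v,-g),(v,-g)\}=\min_{k\in\mathcal G(S_\beta)}\mathbb P_n\Psi_2(\beta,\hat\Lambda_\beta,k).$$

By Lemma 13 and polarization, the derivative of $\beta\mapsto n^{-1}\nabla pl_n(\beta)+\mathcal I\beta$ has essential supremum $O_P(n^{-1/2})$ on $\mathcal B_n$. For a locally Lipschitz map on an open convex set, this supremum bounds the Lipschitz constant. ∎

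### 6.10 Proof of Corollary 4

Put $Z_n=n^{1/2}\mathbb P_n\tilde\ell$. Lemma 12 with $\Psi_0$ gives $n^{-1/2}\nabla pl_n(0)=Z_n+o_P(1)$. By Theorem 6,
$$n^{-1/2}\nabla pl_n(\hat\beta)=Z_n-\mathcal In^{1/2}\hat\beta+o_P(1).$$
The optimality condition for the lasso then shows that $\mathcal In^{1/2}\hat\beta$ equals $Z_n+o_P(1)$ soft-thresholded at $\lambda/n^{1/2}$. By contiguity, this statement and $\hat J\to\mathcal J$ also hold under the local alternative. By Le Cam's third lemma, $Z_n/\mathcal I$ converges there to $Y\sim N(\theta,1/\mathcal I)$.

Given $\hat\beta>0$, the limiting law of $\bar\theta$ is therefore that of
$$Y+\lambda_0(\mathcal J^{-1}-\mathcal I^{-1})\quad\text{given}\quad Y>\lambda_0/\mathcal I.$$
The reference distribution at $\theta$ converges to $N(\theta,1/\mathcal J)$ truncated to $[\lambda_0/\mathcal J,\infty)$. As $\theta\to\infty$, both truncations become negligible. The coverage tends to
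$$\mathrm{pr}\big\{\mathcal J^{1/2}\,|Y-\theta+\lambda_0(\mathcal J^{-1}-\mathcal I^{-1})|\le z_{1-\alpha/2}\big\},$$
which is the stated expression. ∎
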